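# Increasing domain asymptotics for nonparametric Bayesian intensity estimation with partially observed spatial covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intensity of a spatial point process is often modelled as an unknown function of covariates. The nonparametric theory takes the covariates to be known at every location, whereas in practice they are recorded on a network of stations. We treat this case for Gaussian covariate fields of any finite smoothness, in any dimension. We prove that the posterior which integrates out the unobserved part of the field contracts at the minimax rate, for both Gaussian and Besov-Laplace priors. Hierarchical versions adapt to the regularity of the intensity without logarithmic loss. The rate is determined by the spatial distribution of the kriging variance, and remains polynomial on a grid of fixed mesh, where plugging in the kriged covariates is inconsistent. We also find the best rate attainable with a given number of stations. For smooth fields, regular grids can miss it by a polynomial factor.

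## 1 Introduction

Covariate-based intensity estimation asks how the rate at which events occur depends on local conditions. In the standard model, a point process on a window of volume $n$ in $\mathbb R^D$ has intensity $\rho(Z(x))$, where $Z$ is a $d$-variate random field and $\rho$ is unknown. Guan [17] proved the consistency of kernel estimators as $n\to\infty$. Giordano, Kirichenko and Rousseau [15] derived the first posterior contraction rates. Dolmeta and Giordano [10] then showed that rescaled Gaussian and Besov-Laplace priors attain the rate $n^{-\beta/(2\beta+d)}$ for $\beta$-regular intensities. Replicated patterns are studied in [9, 25].

All these results require the covariates to be fully observed. Elevation, temperature and precipitation, which appear in the data analyses of [10], are usually measured at discrete sites and interpolated. The resulting error is typically ignored, cf. [15, Remark 2.1]. Corrections are available for parametric intensities [22, 24].

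Kriging errors are of Berkson type [16], and nonparametric regression with such errors is a deconvolution problem [7]. For independent data with unequal error variances, the least contaminated observations are known to drive the rate [8]. Here, however, the events are dependent given the station data, and their clusters and gaps carry information about the unobserved field. The likelihood is an infinite-dimensional integral, in general without Markov structure. We know of no published minimax or posterior contraction rates for this spatial problem.

### 1.1 Main contributions

Let $V_n(h)$ be the volume of the part of the window where the kriging standard deviation is at most $h$. We show that $V_n(h)$ is the effective sample size at resolution $h$. Under a growth condition on $V_n$, the minimax rate in $L^1$ is
$$\varepsilon_n=h_n^\beta,\qquad\text{where}\quad V_n(h_n)\,h_n^{2\beta+d}\simeq1$$
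(Theorem 3.7). Our main results, Theorems 3.5 and 3.6, show that the exact posterior attains this rate under Gaussian and Besov-Laplace priors, and does so adaptively under hierarchical ones. Adaptation is left open in [10] even for fully observed covariates. Theorem 3.9 optimises the rate over all networks of a given size. For a field of Matérn smoothness $s$, some special cases are as follows.

| Covariates observed on | Minimax rate |
|---|---|
| the whole window | $n^{-\beta/(2\beta+d)}$ |
| a grid of fixed mesh, $s<1$ | $n^{-\beta/(2\beta+d+D/s)}$ |
| a grid of fixed mesh, $s>1$ | $n^{-\beta/(2\beta+d+D)}$ |
| the best network of $n$ stations, any $s$ | $n^{-\beta/(2\beta+d+D/s)}$ |

The main new tool is a comparison inequality for the laws of partially observed Cox processes (Lemma B.3). It shows that the dependence between events increases the information by at most a constant factor. It yields both the minimax lower bound and the lower bound on the marginal likelihood.

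Section 2 describes the model, Section 3 states the results and Section 4 discusses their limitations. All proofs are in the Supplement.

## 2 Nonparametric Bayesian intensity estimation with partially observed covariates

Let $\mathcal W_n=[-n^{1/D}/2,n^{1/D}/2]^D$. As in [10, Example A.1], let $Z(x)=\Phi(G(x))$, where $G$ is an $\mathbb R^d$-valued Gaussian field of known law and $\Phi$ applies the standard normal distribution function to each coordinate. Given $Z$, let $N^{(n)}=\{X_k\}$ be a Poisson process on $\mathcal W_n$ with intensity $\rho(Z(x))$, for a bounded function $\rho:[0,1]^d\to(0,\infty)$.

The *network* is a deterministic closed set $\mathcal S_n\subset\mathbb R^D$, whose points we call stations. We observe
$$\mathcal D^{(n)}=\big(N^{(n)},\,(Z(x),\ x\in\mathcal S_n)\big).$$
In particular, the covariates at the events are generally unknown. Write $P_\rho$ for the law of the data and $\mathrm E_\rho$ for the expectation. The density of $P_\rho$ with respect to the law under $\rho\equiv1$ is
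$$L^{(n)}(\rho)=\mathrm E\Big[\prod_k\rho(Z(X_k))\,e^{-\int_{\mathcal W_n}(\rho(Z(x))-1)dx}\ \Big|\ Z(x),\ x\in\mathcal S_n\Big],$$
where the expectation is over the field, with the points held fixed. A prior $\Pi_n$ gives the posterior
$$d\Pi_n(\rho\,|\,\mathcal D^{(n)})\propto L^{(n)}(\rho)\,d\Pi_n(\rho).$$
This is the $\rho$-marginal of the joint posterior of $(\rho,Z)$. The choice $\mathcal S_n=\mathcal W_n$ gives the observation scheme of [10, 15].

## 3 Main results

### 3.1 Main notation and function spaces

We write $\|\cdot\|_r$ for the norm of $L^r([0,1]^d)$, and $C^\tau$ and $W^{k,1}$ for the Hölder and Sobolev spaces. Let $(\psi_\ell,\ \ell\in\mathbb N)$ be a sufficiently regular, boundary-corrected Daubechies basis, ordered by resolution. For $1\le p<\infty$, the Besov space $B^\alpha_p$ has norm given by
$$\|w\|^p_{B^\alpha_p}=\sum_\ell \ell^{p(\alpha/d+1/2)-1}|\langle w,\psi_\ell\rangle|^p,$$
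and $H^\alpha=B^\alpha_2$. The link $\eta:\mathbb R\to(0,\infty)$ is any smooth function with $\eta'>0$. The symbols $\lesssim$ and $\simeq$ hide constants independent of $n$, and statements involving $n$ are meant for all large $n$.

### 3.2 Assumptions on the covariates and the network

**Condition 3.1.** The components of $G$ are independent copies of a continuous, centred, stationary Gaussian field with unit variance and spectral density $f_G(\omega)\simeq(1+|\omega|^2)^{-s-D/2}$, for some $s>0$.

This covers every Matérn field. Put $\bar s=\min(s,1)$. Let $\hat G(x)$ be the conditional mean of $G(x)$ given the station data, and $\sigma(x)^2$ the conditional variance of each component. Define
$$V_n(h)=\mathrm{vol}\{x\in\mathcal W_n:\sigma(x)\le h\}.$$

**Condition 3.2.** For every $\kappa>D/(2\bar s)$ there is $C_\kappa$ such that $V_n(\lambda h)\le C_\kappa\lambda^{2\kappa}V_n(h)$ for all $h>0$ and $\lambda\ge1$.

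Both of the following examples satisfy this condition; see Appendix A.2.

**Example 3.3 (Grids).** Let $\mathcal S_n=\delta_n\mathbb Z^D\cap\mathcal W_n$, with $0<\delta_n\le1$. If $s\ne1$, then
$$V_n(h)\simeq n\min\{1,(h/\delta_n^s)^{D/\bar s}\}.$$
If $s=1$, the same holds with $h/\delta_n$ replaced by $(h/\delta_n)\log^{-1/2}(e+\delta_n/h)$.

**Example 3.4 (Irregular networks).** Let $s<1$, and let $\mathcal S_n\subset\mathcal W_n$ be any closed set that comes within distance one of every point of $\mathcal W_n$. It may contain clusters or continuous transects. Then
$$V_n(h)\simeq\mathrm{vol}\{x\in\mathcal W_n:\mathrm{dist}(x,\mathcal S_n)\le h^{1/s}\}.$$

For $\alpha>0$, define the resolution, the rate and the effective dimension by
$$h_n(\alpha)=\inf\{h>0:V_n(h)h^{2\alpha+d}\ge1\},\qquad\varepsilon_n(\alpha)=h_n(\alpha)^\alpha,\qquad K_n(\alpha)=h_n(\alpha)^{-d}.$$
The function $V_n$ is right-continuous and $V_n(1)=n$. Hence Condition 3.2 gives, for some $c>0$ and locally uniformly in $\alpha$,
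$$V_n(h_n(\alpha))\,\varepsilon_n(\alpha)^2\simeq K_n(\alpha),\qquad n^{-1/(2\alpha+d)}\le h_n(\alpha)\lesssim n^{-c}.\tag{3.1}$$

### 3.3 Posterior contraction rates for Gaussian and Besov-Laplace priors

For $p\in\{1,2\}$, let $\theta_\ell$ be independent with density proportional to $e^{-|t|^p/2}$, and set
$$W_\alpha=K_n(\alpha)^{-1/p}\sum_{\ell\ge1}\ell^{-\alpha/d-1/2+1/p}\,\theta_\ell\psi_\ell.\tag{3.2}$$
This is a Besov-Laplace prior if $p=1$ and a Gaussian prior if $p=2$. When $\mathcal S_n=\mathcal W_n$, the rescalings are exactly those of [10]. Put $\alpha_*=\max\{d/p,\ D/(2\bar s)\}$.

**Theorem 3.5.** Assume Conditions 3.1 and 3.2. Let $\rho_0=\eta\circ w_0$, with $w_0\in B^\alpha_p$ for some $\alpha>\alpha_*$, and let $\Pi_n$ be the law of $\eta\circ W_\alpha$. Then, for sufficiently large $M$,
$$\mathrm E_{\rho_0}\Big[\Pi_n\big(\rho:\|\rho-\rho_0\|_1>M\varepsilon_n(\alpha)\,\big|\,\mathcal D^{(n)}\big)\Big]\to0.$$
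If $p=2$, the series in (3.2) may be replaced by any centred Gaussian element of $C([0,1]^d)$ whose reproducing kernel Hilbert space (RKHS) is $H^\alpha$, with an equivalent norm.

### 3.4 Hierarchical Gaussian and Besov-Laplace priors

Fix $\alpha_*<\alpha_0<\alpha_1$ and $B_0>0$. Draw $\alpha$ from the density on $[\alpha_0,\alpha_1]$ proportional to $e^{-K_n(\alpha)}$, a weighting in the spirit of [14, 20]. Given $\alpha$, draw $W_\alpha$ conditioned on $\|W_\alpha\|_\infty\le B_0$. Let $\Pi_n$ be the resulting law of $\eta\circ W_\alpha$.

**Theorem 3.6.** Assume Conditions 3.1 and 3.2. Let $\rho_0=\eta\circ w_0$, with $\|w_0\|_\infty<B_0$ and $w_0\in B^\beta_p$ for some $\beta\in(\alpha_0,\alpha_1)$. Then, for sufficiently large $M$,
$$\mathrm E_{\rho_0}\Big[\Pi_n\big(\rho:\|\rho-\rho_0\|_1>M\varepsilon_n(\beta)\,\big|\,\mathcal D^{(n)}\big)\Big]\to0.$$

### 3.5 Minimax rates and the choice of the network

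For $\beta,B>0$ and $1\le p<\infty$, define the minimax risk
$$\mathfrak R_n(\mathcal S_n)=\inf_{\hat\rho}\ \sup\big\{\mathrm E_\rho\|\hat\rho-\rho\|_1:\ \rho=\eta\circ w,\ \|w\|_{B^\beta_p}+\|w\|_\infty\le B\big\},$$
where the infimum is over all estimators based on $\mathcal D^{(n)}$.

**Theorem 3.7.** Under Conditions 3.1 and 3.2, $\mathfrak R_n(\mathcal S_n)\simeq\varepsilon_n(\beta)$.

The rates in Theorems 3.5 and 3.6 are therefore optimal. Substituting Example 3.3 gives the following.

**Corollary 3.8.** For a grid of mesh $\delta_n\le1$ and $s\ne1$,
$$\varepsilon_n(\beta)\simeq\max\Big\{n^{-\frac{\beta}{2\beta+d}},\ \big(n\,\delta_n^{-sD/\bar s}\big)^{-\frac{\beta}{2\beta+d+D/\bar s}}\Big\}.$$
For every $s>0$, the rate of full observation is attained if and only if $\delta_n^s\lesssim n^{-1/(2\beta+d)}$.

On a fixed grid, smoothness of the field beyond $s=1$ does not improve the exponent. A different placement of the stations can exploit it.

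**Theorem 3.9.** Assume Condition 3.1 and let $m_n\ge n$. Then
$$\inf_{\#\mathcal S_n\le m_n}\mathfrak R_n(\mathcal S_n)\simeq\max\Big\{n^{-\frac{\beta}{2\beta+d}},\ m_n^{-\frac{\beta}{2\beta+d+D/s}}\Big\}.$$
This order is attained by a fine grid covering a suitable sub-cube of the window.

Spreading the stations evenly over the window is thus rate-optimal if $s<1$. If $s>1$ and $m_n\simeq n$, it loses a power of $n$.

### 3.6 Plugging in kriged covariates

Put $\hat Z=\Phi(\hat G)$. Let $\hat\Pi_n$ be the posterior obtained by treating $\hat Z$ as the true covariate. We use the exponential link and the Besov-Laplace prior of [10], which is (3.2) with $p=1$, $\alpha>d$ and $n^{d/(2\alpha+d)}$ in place of $K_n(\alpha)$.

**Proposition 3.10.** Assume Condition 3.1, and take the grid of Example 3.3 with $\delta_n^{2s}n^{\alpha/(2\alpha+d)}\to\infty$. There are a positive $\rho_0\in C^\infty([0,1]^d)$ and $c>0$ such that
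$$\mathrm E_{\rho_0}\Big[\hat\Pi_n\Big(\rho:\frac1n\int_{\mathcal W_n}|\rho-\rho_0|(\hat Z(x))\,dx\le c\,\delta_n^{2s}\Big)\Big]\to0.$$

On a fixed grid, the plug-in posterior is therefore inconsistent in the empirical $L^1$-distance, and hence in the supremum norm.

## 4 Discussion

Our results assume that the law of $G$ is known and that the stations record it without noise. The lower bounds persist without these assumptions, but the upper bounds use both. Analytic covariances, such as the square-exponential one, fall outside Condition 3.1.

The restriction $\alpha>D/(2\bar s)$ is used only to linearise the link, and is absent from Theorem 3.7. For planar fields with $s\ge1$ it reads $\alpha>1$. The hierarchical prior requires a bound on $\|w_0\|_\infty$. We have not studied posterior sampling or the coverage of credible sets.

# Supplementary Material

## A Further background material

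### A.1 Gaussian tools

We regard a function on $[0,1]^d$ also as a function on $\mathbb R^d$, by composing it with $\Phi$. Its $L^r$-norms are then those of the standard Gaussian measure $\gamma$, and Hölder bounds of order below one are preserved. Besov and $W^{k,1}$-norms always refer to $[0,1]^d$.

Let $\mathcal A=-\Delta+z\cdot\nabla$, and write $g=\sum_{k\ge0}g_k$ for the Hermite decomposition, so that $\mathcal Ag_k=kg_k$. For $\xi\sim\gamma$, put
$$T_tg(z)=\mathrm E\,g\big(e^{-t}z+\sqrt{1-e^{-2t}}\,\xi\big),\qquad J_bg(z)=\mathrm E\,g(z+b\xi).$$
Then $T_t=e^{-t\mathcal A}$ is self-adjoint and is a contraction on every $L^r(\gamma)$.

By Condition 3.1, the RKHS $\mathbb H$ of a component $G^1$ of $G$ is $H^{s+D/2}(\mathbb R^D)$, with an equivalent norm $\|\cdot\|$. It satisfies $|v(x)|\le\|v\|$ and $\|vv'\|\lesssim\|v\|\|v'\|$. Let $\mathbb H_0$ be the subspace of functions vanishing on $\mathcal S_n$. Then
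$$\mathrm{Var}\sum_ic_iG^1(x_i)=\sup_{v\in\mathbb H,\ \|v\|\le1}\Big(\sum_ic_iv(x_i)\Big)^2.\tag{A.1}$$
The same formula holds for $G^1-\hat G^1$ with $\mathbb H_0$ in place of $\mathbb H$. In particular,
$$\sigma(x)=\max\{v(x):v\in\mathbb H_0,\ \|v\|\le1\}.$$

Fix a smooth $\chi$, supported in the open unit ball, with $\chi(0)=1$, and put $\chi_x=\chi(\cdot-x)$. By scaling, $\|\chi(\cdot/r)\|\lesssim r^{-s}$ for $r\le1$. Also, $\chi_xv\in\mathbb H_0$ whenever $v\in\mathbb H_0$. Consequently,
$$\sigma(x)\gtrsim\min\{1,\mathrm{dist}(x,\mathcal S_n)\}^s,\qquad |v(x)|\le\sigma(x)\|\chi_xv\|\quad(v\in\mathbb H_0).\tag{A.2}$$
The first bound is the local nondeterminism property of [21].

A *cell* is a unit cube of the integer lattice. Suppose that each cell contains at most $L$ of the points $x_i$, and that $v_i$ is supported in the unit ball about $x_i$. The localisation property of Sobolev norms [23] gives
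$$\sum_i\|\chi_{x_i}v\|^2\lesssim L\|v\|^2,\qquad\Big\|\sum_iv_i\Big\|^2\lesssim L\sum_i\|v_i\|^2.\tag{A.3}$$
Combining (A.1)–(A.3) with the Cauchy–Schwarz inequality,
$$\mathrm{Var}\sum_ic_iG^1(x_i)\lesssim L\sum_ic_i^2,\qquad\mathrm{Var}\sum_ic_i(G^1-\hat G^1)(x_i)\lesssim L\sum_ic_i^2\sigma(x_i)^2.\tag{A.4}$$
None of these constants depends on the network.

**Lemma A.1** ([5, Theorem 1]). Let $\xi_1,\dots,\xi_k$ be jointly Gaussian centred vectors. Suppose their joint covariance matrix is at most $a$ times its block-diagonal part, as a quadratic form, for some $a\ge1$. Then, for non-negative measurable $F_i$,
$$\mathrm E\prod_iF_i(\xi_i)\le\prod_i\big(\mathrm EF_i(\xi_i)^a\big)^{1/a}.$$

### A.2 Examples of networks

*Example 3.3.* First take the infinite grid $\delta\mathbb Z^D$. In the spectral representation, predictors correspond to $(2\pi/\delta)$-periodic functions. With $f_j(\omega)=f_G(\omega+2\pi j/\delta)$, this gives
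$$\sigma(x)^2=\int_{[-\pi/\delta,\pi/\delta]^D}\min_{c\in\mathbb C}\sum_{j\in\mathbb Z^D}|e^{2\pi\mathrm i\,j\cdot x/\delta}-c|^2f_j(\omega)\,d\omega.$$
On the domain of integration, $\sum_jf_j\lesssim f_0$. The term $j=0$ equals $|1-c|^2f_0$, so by the triangle inequality $c=1$ is optimal up to a constant factor. Also, $f_j\simeq(|j|/\delta)^{-2s-D}$ for $j\neq0$. Writing $t=\mathrm{dist}(x/\delta,\mathbb Z^D)$, we obtain
$$\sigma(x)^2\simeq\delta^{2s}\sum_{j\ne0}\frac{\sin^2(\pi j\cdot x/\delta)}{|j|^{2s+D}}\simeq\delta^{2s}\times\begin{cases}t^{2s},&s<1,\\ t^2\log(e+1/t),&s=1,\\ t^2,&s>1.\end{cases}\tag{A.5}$$
The last step follows by splitting the sum at $|j|=\max\{1,1/(2t)\}$.

Restricting the grid to a cube can only increase $\sigma$. If $x$ lies in the cube at distance at least one from its boundary, and $v$ vanishes on the restricted grid, then $\chi_xv$ vanishes on the infinite grid. Hence the upper bound in (A.5) persists at such $x$. The formula for $V_n$ follows, and it implies Condition 3.2.

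*Example 3.4.* For $s<1$ we have $\mathrm E(G^1(x)-G^1(y))^2\lesssim|x-y|^{2s}$. With (A.2), this gives $\sigma(x)\simeq\mathrm{dist}(x,\mathcal S_n)^s$ on $\mathcal W_n$.

Let $\mu(r)$ be the volume of the points of $\mathcal W_n$ within distance $r$ of $\mathcal S_n$. If $r\le1$ and a maximal $r$-separated subset of $\mathcal S_n$ has $k$ points, then $\mu(r)\gtrsim kr^D$ and $\mu(\lambda r)\lesssim k(\lambda r)^D$ for $\lambda\ge1$. For $r\ge1$ we have $\mu(r)=n$. Thus $\mu(\lambda r)\lesssim\lambda^D\mu(r)$ for all $r$, which proves the formula for $V_n$ and Condition 3.2. ∎

## B A general posterior contraction result and proofs of the main results

Condition 3.1 is in force throughout. Given $\beta>0$ and $h\in(0,1]$, write $\varepsilon=h^\beta$ and $K=h^{-d}$. Fix $\tau\in(0,1)$, a number $\kappa$ and an integer $q$ with
$$D/\bar s<2\kappa<D/\bar s+\tau,\qquad 2q\ge\beta+d.$$
Define
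$$\|g\|_h^2=\sum_{k\ge0}\Big(1+\big((1+k)h^2\big)^{-\kappa}\Big)\|g_k\|_2^2,\qquad V_n^*(h)=\sup_{\lambda\ge1}\lambda^{-2\kappa}V_n(\lambda h).$$
Under Condition 3.2, $V_n^*\simeq V_n$. Our sieves are
$$\mathcal R_n(L)=\{\eta\circ w:\|w\|_\infty\le L,\ \Theta_h(w)\le L\varepsilon\},$$
where
$$\Theta_h(w)=\sum_\ell\ell^{-1/2}\min\{1,(\ell/K)^{2q/d}\}\,|\langle w,\psi_\ell\rangle|.$$
Hölder's inequality on each dyadic block of indices gives
$$\Theta_h(w)\lesssim\varepsilon\|w\|_{B^\beta_p},\qquad1\le p<\infty.\tag{B.1}$$

**Theorem B.1.** Assume Condition 3.2, take $h=h_n(\beta)$, and let $\rho_0=\eta\circ w_0$ with $w_0\in B^\beta_p\cap C^\tau$. Put
$$\mathcal B_n=\big\{\rho:\ \rho\ge1/B,\ \ \|\rho\|_{C^\tau}\le B,\ \ \|\rho-\rho_0\|_\infty\le1/\log n,\ \ \|\rho-\rho_0\|_h\le B\varepsilon\big\}.$$
Suppose that:

(a) $\Pi_n(\mathcal B_n)\ge e^{-L_1K}$ for some $B$ and $L_1$;

(b) for every $L_2$ there is $L$ such that $\Pi_n(\mathcal R_n(L)^c)\le e^{-L_2K}$.

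Then $\mathrm E_{\rho_0}\Pi_n(\|\rho-\rho_0\|_1>M\varepsilon\,|\,\mathcal D^{(n)})\to0$ for sufficiently large $M$.

The proof rests on two lemmas, which hold for arbitrary networks. The first provides tests through an estimator, as in [12].

**Lemma B.2.** Let $h\to0$ with $V_n(h)\varepsilon^2\ge K$. For each $L$ there are $c,M_0>0$ and an estimator $\hat\rho\in\mathcal R_n(L)$ such that, for each fixed $M\ge M_0$,
$$\sup_{\rho\in\mathcal R_n(L)}P_\rho(\|\hat\rho-\rho\|_1>M\varepsilon)\le e^{-cM^2K}.$$

The second replaces the usual Kullback–Leibler bound.

**Lemma B.3.** Let $\rho,\rho'\ge1/B$ have $C^\tau$-norms at most $B$. Put $g=\rho'-\rho$ and $Q=V_n^*(h)\|g\|_h^2$. There is a constant $C$, independent of $\rho,\rho',h,n$ and the network, such that the following hold for every event $A$.

(i) $|P_\rho(A)-P_{\rho'}(A)|\le C\sqrt Q$.

(ii) If $\|g\|_\infty\le1/\log n$, then $P_\rho(A)\le e^{CQ}P_{\rho'}(A)^{1/e}+1/n$.

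**Proof of Theorem B.1.** We bound the denominator of the posterior by a remote contiguity argument, cf. [18]. For $L_3>L_1$, let
$$A=\Big\{\int\frac{L^{(n)}(\rho)}{L^{(n)}(\rho_0)}\,d\Pi_n(\rho)<e^{-L_3K}\Big\}.$$
Fubini's theorem gives $\int P_\rho(A)\,d\Pi_n(\rho)\le e^{-L_3K}$. By (a), some $\rho'\in\mathcal B_n$ therefore satisfies $P_{\rho'}(A)\le e^{-(L_3-L_1)K}$. By (3.1), $V_n^*(h)\|\rho'-\rho_0\|_h^2\lesssim K$. Lemma B.3(ii) then shows that $P_{\rho_0}(A)\to0$ if $L_3$ is large enough.

The rest is the standard testing argument [11, Chapter 8]. Take $L$ from (b) with $L_2=L_3+1$. By (B.1), we may enlarge $L$ so that $\rho_0\in\mathcal R_n(L)$. Use the test $1\{\|\hat\rho-\rho_0\|_1>M\varepsilon/2\}$, with $\hat\rho$ from Lemma B.2. The expected posterior mass in question is then at most
$$P_{\rho_0}(A)+e^{-cM^2K/4}+e^{L_3K}\big(e^{-L_2K}+e^{-cM^2K/4}\big),$$
which tends to zero for large $M$. ∎

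### B.1 Proof of Lemma B.3

Put $\rho_t=\rho+tg$ for $t\in[0,1]$. We construct a score for this path in which $g$ is replaced by a Gaussian smoothing of $g$.

**Step 1: thinning with noisy covariates.** Let $\Lambda=4B$ and $c_0=1/(4B^2)$, so that $f=\rho_t/\Lambda$ takes values in $[c_0,1/4]$. For a small $\nu_0\in(0,1]$, put $\nu_l=\nu_02^{-l/2}$ and
$$\pi_0=\tfrac12,\qquad f_0=2f-c_0,$$
$$\pi_l=\tfrac12(2^{\tau/2}-1)2^{-l\tau/2},\qquad f_l=c_0+\pi_l^{-1}(f-J_{\nu_l}f),\qquad l\ge1.$$
The weights $\pi_l$ sum to one. Since $\|f-J_\nu f\|_\infty\lesssim\nu^\tau$, we can fix $\nu_0$, independently of $t,\rho,\rho'$, so that every $f_l$ takes values in $[c_0/2,1/2]$. As $J_{\nu_l}J_{\nu_l}=J_{\nu_{l-1}}$, telescoping gives
$$\sum_{l\ge0}\pi_lJ_{\nu_l}f_l=f.\tag{B.2}$$

Let $\mathcal X=\{x_i\}$ be a Poisson process of rate $\Lambda$ on $\mathbb R^D$, independent of $G$, and let $I=\{i:x_i\in\mathcal W_n\}$. Give each point independent marks: a level $l_i\sim\pi$, two vectors $\xi_i,\xi_i'\sim\gamma$, and a uniform variable $\upsilon_i$ on $[0,1]$. Define
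$$b_i=\nu_{l_i},\qquad U_i=G(x_i)+b_i\xi_i,\qquad y_i=f_{l_i}(U_i),\qquad Y_i=1\{\upsilon_i\le y_i\}.$$
By (B.2), given $(G,\mathcal X)$ the labels $Y_i$ are independent with means $\rho_t(G(x_i))/\Lambda$. As in the usual thinning construction [1], the points $\{x_i:i\in I,\ Y_i=1\}$ and the station data thus have joint law $P_{\rho_t}$.

Let $\mathcal F$ be the $\sigma$-field generated by $\mathcal X$ and the levels.

**Step 2: a Gaussian direction that affects only one label.** For $i\in I$, write $r_{ij}=|x_i-x_j|$ and call $j\ne i$ a *neighbour* of $i$ if $r_{ij}<1$. For a small $c_1\le1/2$, set
$$R_i=c_1\prod_{j\text{ neighbour of }i}c_1\max\{r_{ij}^{\bar s},b_j\},\qquad\sigma_i=\sigma(x_i)R_i\le\tfrac12.$$
We claim that there is $v_i\in\mathbb H_0$, supported in the unit ball about $x_i$, such that
$$v_i(x_i)=\sigma_i,\qquad\|v_i\|^2+\sum_{j\ne i}\frac{v_i(x_j)^2}{b_j^2}\le1.\tag{B.3}$$

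Take $v\in\mathbb H_0$ with $\|v\|\le1$ and $v(x_i)=\sigma(x_i)$. For each neighbour $j$ with $r_{ij}^{\bar s}\ge b_j$, define
$$m_j(x)=\begin{cases}\chi\big((x-x_i)/r_{ij}\big),&s\le1,\\ \chi_{x_i}(x)\,(x_j-x)\cdot(x_j-x_i)/r_{ij}^2,&s>1.\end{cases}$$
Then $m_j(x_i)=1$, $m_j(x_j)=0$ and $\|m_j\|\lesssim r_{ij}^{-\bar s}$. Put $v'=v\chi_{x_i}\prod_jm_j\in\mathbb H_0$. Among the points $x_j$ with $j\ne i$, this function can be non-zero only at neighbours with $r_{ij}^{\bar s}<b_j$. Therefore
$$\|v'\|^2+\sum_{j\ne i}\frac{v'(x_j)^2}{b_j^2}\le\|v'\|^2\prod_{j\ne i:\ r_{ij}^{\bar s}<b_j}\frac2{b_j^2}\le R_i^{-2}.$$
The last step uses the algebra property of $\mathbb H$, and holds if $c_1$ is small enough. So $v_i=R_iv'$ satisfies (B.3).

Work conditionally on $\mathcal F$. For $v\in\mathbb H$, let $G[v]$ be the associated Gaussian vector in $\mathbb R^d$. Its covariance is $\|v\|^2I_d$, and its covariance with $G(x)$ is $v(x)I_d$. Define
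$$\zeta_i=G[v_i]-\sum_{j\ne i}\frac{v_i(x_j)}{b_j}\xi_j+a_i\xi_i',\qquad G_i'=G(x_i)-\sigma_i\zeta_i.$$
Here $a_i\in[0,1]$ is chosen, using (B.3), so that $\zeta_i\sim\gamma$.

The vector $\zeta_i$ is uncorrelated with the station data, because $v_i\in\mathbb H_0$. For $j\ne i$, its covariance with $U_j$ is $(v_i(x_j)-v_i(x_j))I_d=0$. Its covariance with $G_i'$ is $(v_i(x_i)-\sigma_i)I_d=0$. By joint Gaussianity, given $\mathcal F$,
$$\zeta_i\ \text{ is independent of }\ \big(G|_{\mathcal S_n},\ (Y_j)_{j\ne i},\ G_i'\big).\tag{B.4}$$
Moreover, $G_i'\sim N(0,(1-\sigma_i^2)I_d)$. Put $\bar g_i=J_{\sigma_i}g(G_i')$. The formula for $T_t$ gives
$$Q_i:=\mathrm E[\bar g_i^2\,|\,\mathcal F]=\sum_{k\ge0}(1-\sigma_i^2)^k\|g_k\|_2^2.$$

**Step 3: the total information.** By Mecke's formula,
$$\mathrm E\sum_{i\in I}Q_i\le\Lambda\sum_{k\ge0}\|g_k\|_2^2\int_{\mathcal W_n}\mathrm E\,e^{-k\sigma(x)^2R^2}dx,\qquad R=c_1\prod_{|x_j|<1}c_1\max\{|x_j|^{\bar s},b_j\}.$$
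The number of factors in $R$ is Poisson and, given this number, the factors are independent and identically distributed. Each is at most $r$ with probability $O(r^{D/\bar s+\tau})$. Since $2\kappa<D/\bar s+\tau$, it follows that $\mathrm ER^{-2\kappa}<\infty$. The extra exponent $\tau$ is the reason for adding noise in Step 1.

For all $r>0$ we have $V_n(r)\le V_n^*(h)(1+(r/h)^{2\kappa})$. If $\mathcal E$ is an independent standard exponential variable and $k\ge1$, the integral above therefore equals
$$\mathrm E\,V_n\big(R^{-1}\sqrt{\mathcal E/k}\big)\lesssim V_n^*(h)\big(1+(kh^2)^{-\kappa}\big).$$
For $k=0$ it equals $V_n(1)\le V_n^*(h)(1+h^{-2\kappa})$. Hence
$$\mathrm E\sum_{i\in I}Q_i\lesssim Q.\tag{B.5}$$

**Step 4: the score.** Let $F$ be a bounded function of $\mathcal X$, the station data and $(Y_i)_{i\in I}$. Let $\partial_iF$ be its value at $Y_i=1$ minus its value at $Y_i=0$, and write $\mathrm E_t$ for expectation in the construction of Step 1. Differentiating the product Bernoulli law given $(G,\mathcal X)$, and then integrating out $\zeta_i$ by (B.4), gives
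$$\frac d{dt}\mathrm E_tF=\frac1\Lambda\mathrm E_t\sum_{i\in I}g(G(x_i))\,\partial_iF=\frac1\Lambda\mathrm E_t\sum_{i\in I}\bar g_i\,\partial_iF.$$
Differentiation under the expectation is justified because $\#I$ is integrable.

Now condition on everything except the uniform marks. The labels are then independent with means $y_i$, and the $\bar g_i$ are fixed. It follows that
$$\frac d{dt}\mathrm E_tF=\mathrm E_t[F\,\Gamma_t],\qquad\Gamma_t=\frac1\Lambda\sum_{i\in I}\bar g_i\,\frac{Y_i-y_i}{y_i(1-y_i)}.\tag{B.6}$$
The same conditioning and (B.5) give $\mathrm E_t\Gamma_t^2\lesssim Q$. Taking $F=1_A$ and integrating over $t$ proves (i).

**Step 5: an exponential moment.** Assume $\|g\|_\infty\le1/\log n$. Let $\Omega$ be the event that every cell meeting $\mathcal W_n$ contains at most $\log n$ points of $\mathcal X$. Poisson tail bounds give $P(\Omega^c)\le1/n$.

Condition on $\mathcal F$ and work on $\Omega$. Each $x_j$ lies in the support of $O(\log n)$ of the functions $v_i$. By (A.3), the Cauchy–Schwarz inequality and (B.3), for any numbers $z_i$ the first coordinate of $\sum_{i\in I}z_i\zeta_i$ has variance
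$$\Big\|\sum_iz_iv_i\Big\|^2+\sum_j\frac1{b_j^2}\Big(\sum_{i\ne j}z_iv_i(x_j)\Big)^2+\sum_iz_i^2a_i^2\lesssim\log n\sum_iz_i^2.$$
Together with (A.4) and $1-\sigma_i^2\ge3/4$, this shows that Lemma A.1 applies to $(G_i')_{i\in I}$ with $a\simeq\log n$.

Apply Hoeffding's lemma to the labels, and then Lemma A.1. Since $a\|g\|_\infty^2\to0$ and $e^x\le1+2x$ on $[0,1]$, we obtain, on $\Omega$,
$$\mathrm E_t[e^{-\Gamma_t}|\mathcal F]\le\mathrm E\big[e^{C_1\sum_i\bar g_i^2}\big|\mathcal F\big]\le\prod_i\mathrm E\big[e^{aC_1\bar g_i^2}\big|\mathcal F\big]^{1/a}\le e^{2C_1\sum_iQ_i}.$$

For $k\in\mathbb Z^D$, let $\tilde Q_k$ be the minimum of one and the sum of the $Q_i$ with $i\in I$ and $x_i$ in cell $k$. On $\Omega$ the truncation has no effect. The variable $\tilde Q_k$ depends only on the marked points within distance one of the cell. Thus the variables indexed by a fixed residue class modulo $3$ are independent. Hölder's inequality over the $3^D$ classes, the bound $0\le\tilde Q_k\le1$ and (B.5) give
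$$\mathrm E_t[1_\Omega e^{-\Gamma_t}]\le\exp\Big(C_2\sum_k\mathrm E\tilde Q_k\Big)\le e^{CQ}.\tag{B.7}$$

**Step 6: conclusion.** Take $F=1_{A\cap\Omega}$. All label probabilities lie in $(0,1)$, so $\mathrm E_tF$ is positive for every $t$ or for none. In the second case (ii) is immediate. In the first, put $u(t)=-\log\mathrm E_tF$. By (B.6), Jensen's inequality and (B.7),
$$u'(t)=\mathrm E_t[-\Gamma_t\,|\,F=1]\le\log\mathrm E_t[e^{-\Gamma_t}\,|\,F=1]\le u(t)+CQ.$$
Grönwall's inequality gives $u(0)\ge u(1)/e-CQ$. Adding $P(\Omega^c)$ proves (ii). ∎

### B.2 Proof of Lemma B.2

**Approximation.** Let $\rho=\eta\circ w\in\mathcal R_n(L)$, and let $w_h$ be the wavelet projection of $w$ at a resolution comparable to $h$. Then $\|w_h\|_\infty\lesssim1$. Since $\|\psi_\ell\|_{W^{j,1}}\lesssim\ell^{j/d-1/2}$,
$$\|w-w_h\|_1+h^{2q}\|w_h\|_{W^{2q,1}}\lesssim\Theta_h(w)\lesssim\varepsilon.$$
The Gagliardo–Nirenberg inequalities give $\|\nabla^jw_h\|_{2q/j}\lesssim\|w_h\|_{W^{2q,1}}^{j/(2q)}$ for $1\le j\le 2q$. By the chain rule and Hölder's inequality, $\rho_h=\eta\circ w_h$ therefore satisfies
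$$\|\rho-\rho_h\|_1+h^{2q}\|\rho_h\|_{W^{2q,1}}\lesssim\varepsilon.\tag{B.8}$$

The unit ball of $W^{2q,1}$ has $L^1$-entropy $O(r^{-d/(2q)})$ at radius $r$ [3]. So (B.8) shows that $\mathcal R_n(L)$ contains an $L^1$-net $\rho^1,\dots,\rho^J$ of radius $O(\varepsilon)$, with $\log J\lesssim K$.

Next, $\mathcal A^q(\rho_h\circ\Phi)$ is a linear combination of the derivatives of $\rho_h$ of order at most $2q$, composed with $\Phi$. The coefficients are bounded, being products of polynomials and normal densities in the same variables. Using $I-T_t=\int_0^tT_r\mathcal A\,dr$, we get
$$\|(I-T_{h^2})^q\rho\|_1\le2^q\|\rho-\rho_h\|_1+h^{2q}\|\mathcal A^q\rho_h\|_1\lesssim\varepsilon.\tag{B.9}$$

**Linear functionals.** We blur the data further and extrapolate to zero blur, in the manner of [6]. Let $\mathcal V=\{x\in\mathcal W_n:\sigma(x)\le h\}$ and $V=V_n(h)$. For $x\in\mathcal V$, write
$$G(x)=e^{-t(x)}\xi(x)+\sigma(x)\xi'(x),\qquad e^{-2t(x)}=1-\sigma(x)^2,\qquad\xi(x)=e^{t(x)}\hat G(x).$$
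Then $t(x)\le h^2$, and $\xi(x)$ and $\xi'(x)$ are independent with law $\gamma$. We omit $\xi'(x)$ when $\sigma(x)=0$. For $\|f\|_\infty\le1$, define the statistic
$$S(f)=\sum_{X_k\in\mathcal V}u_{X_k}(\xi(X_k)),\qquad u_x=\sum_{j=1}^q(-1)^{j+1}\binom qjT_{jh^2-t(x)}f.$$
We have $|u_x|\le2^q$ and $\mathrm E[\rho(G(x))\,|\,\xi(x)]=T_{t(x)}\rho(\xi(x))$. By (B.9),
$$V^{-1}\mathrm E_\rho S(f)=\langle f,\rho-(I-T_{h^2})^q\rho\rangle=\langle f,\rho\rangle+O(\varepsilon).\tag{B.10}$$

For $|\lambda|\le1$, put $F_x=1_{\mathcal V}(x)\,(e^{\lambda u_x(\xi(x))}-1)\,\rho(G(x))$, so that $\mathrm E_\rho e^{\lambda S(f)}=\mathrm E\exp\int F_x\,dx$. Choose an independent uniform point $x_k$ in each cell, and consider those that fall in $\mathcal V$.

Given these points, the families $(\xi(x_k))$ and $(\xi'(x_k))$ are independent of each other. Both have covariance matrices of bounded operator norm, by (A.4) and because conditional expectation reduces variance. Hence Lemma A.1 applies to the pairs $(\xi(x_k),\xi'(x_k))$ with a constant $a$. Using Jensen's inequality before and after it,
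$$\mathrm E_\rho e^{\lambda S(f)}\le\mathrm E\,e^{\sum_kF_{x_k}}\le\prod_k\big(\mathrm E\,e^{aF_{x_k}}\big)^{1/a}\le\exp\Big(\frac1a\int_{\mathcal V}\mathrm E(e^{aF_x}-1)\,dx\Big).$$
Since $|F_x|\lesssim|\lambda|$, the right side is at most $\exp(\lambda\mathrm E_\rho S(f)+C\lambda^2V)$. Therefore
$$P_\rho\big(|S(f)-\mathrm E_\rho S(f)|>Vy\big)\le2e^{-cVy^2},\qquad0<y\le1.\tag{B.11}$$

**The estimator.** Following [26], let $f_{jk}=\mathrm{sgn}(\rho^j-\rho^k)$ and
$$\Psi(\rho')=\max_{j,k}\big|V^{-1}S(f_{jk})-\langle f_{jk},\rho'\rangle\big|.$$
Let $\hat\rho$ minimise $\Psi$ over the net. If $\rho^j$ is the net point nearest to $\rho$, then
$$\|\hat\rho-\rho^j\|_1\le\Psi(\hat\rho)+\Psi(\rho^j)\le2\Psi(\rho^j)\le2\Psi(\rho)+O(\varepsilon).$$
By (B.10) and (B.11), for large $M$ the probability that $\|\hat\rho-\rho\|_1>M\varepsilon$ is at most $2J^2e^{-c'M^2V\varepsilon^2}$. Since $V\varepsilon^2\ge K\gtrsim\log J$, the lemma follows. ∎

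### B.3 Proof of Theorem 3.5

We apply Theorem B.1 with $\beta=\alpha$, choosing $\tau<\alpha-d/p$ and $\kappa\le\alpha$. Then $w_0\in C^\tau$. We need one entropy bound.

**Lemma B.4.** The unit ball of $L^4(\gamma)$ can be covered by $e^{CK}$ balls of radius $C$ in the norm $\|\cdot\|_h$.

*Proof.* Let $j=\lceil\kappa\rceil$, and let $\phi$ be the density of $\gamma$. We have $\partial_i(f\sqrt\phi)=\sqrt\phi\,(\partial_i-z_i/2)f$. The operators $\partial_i$ and $z_i-\partial_i$ map the $k$th Hermite space to an adjacent one, with norm at most $\sqrt{k+1}$. Hence
$$\|f\sqrt\phi\|^2_{H^j(\mathbb R^d)}\lesssim\sum_k(1+k)^j\|f_k\|_2^2.$$
By duality,
$$\|g\|_h\lesssim\|g\|_2+h^{-j}\|g\sqrt\phi\|_{H^{-j}(\mathbb R^d)}.$$

If $\|g\|_4\le1$, then $\|g\sqrt\phi\|_{L^2(E)}\le\gamma(E)^{1/4}$ for each unit lattice cube $E\subset\mathbb R^d$. The unit ball of $L^2(E)$ has entropy $O(r^{-d/j})$ at radius $r$ in $H^{-j}(\mathbb R^d)$, and entropy zero for $r\ge1$. Approximate $1_Eg\sqrt\phi$ to accuracy $h^j\gamma(E)^{1/8}$ for each $E$. The errors sum to $O(h^j)$, and the entropies sum to at most a multiple of
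$$K\sum_E\gamma(E)^{d/(8j)}\lesssim K.$$
Two functions with the same approximants are at bounded $\|\cdot\|_h$-distance, because their $L^2$-distance is at most two. ∎

**Prior mass.** Write $W=W_\alpha$ and $e_0=(\alpha-\tau)/d-1/p>0$. The wavelet characterisation of $C^\tau$ gives
$$\|W\|_{C^\tau}\lesssim K^{-1/p}\sup_\ell\ell^{-e_0}|\theta_\ell|.\tag{B.12}$$

Consider the event that $|\theta_\ell|\le(\ell/K)^{\alpha/d+1/2-1/p}$ for all $\ell\le K$. By Stirling's formula, it has probability at least $e^{-CK}$. On this event, the coefficients of $W$ with $\ell\le K$ are at most $\varepsilon K^{-1/2}$ in modulus, so they contribute $O(\varepsilon)$ in supremum norm.

The rest of the series is independent of this event. Its variance at each point is $O(\varepsilon^2)$, and hence its fourth moment is $O(\varepsilon^4)$. Also, $\sup_{\ell>K}\ell^{-e_0}|\theta_\ell|\le1$ with probability tending to one. For large $C$, we conclude that
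$$P(W\in\mathcal C)\ge e^{-CK},\qquad\mathcal C=\{u:\|u\|_4\le C\varepsilon,\ \|u\|_{C^\tau}\le C\}.\tag{B.13}$$

We now pass from entropy to small balls, as in [19]. For a large $C'$, define the symmetric convex set
$$\mathcal C'=\{u\in2\mathcal C:\|\eta'(w_0)u\|_h\le C'\varepsilon\}.$$
By Lemma B.4, $\mathcal C$ is covered by $e^{O(K)}$ translates of $\mathcal C'$. The law of $W$ is symmetric and log-concave, so no translate has more mass than $\mathcal C'$ itself [4]. Thus $P(W\in\mathcal C')\ge e^{-O(K)}$. The decentring inequality gives
$$P(W\in w_0+\mathcal C')\ge\exp\big(-\tfrac12K\|w_0\|^p_{B^\alpha_p}\big)P(W\in\mathcal C')\ge e^{-L_1K}.$$
For $p=2$, this inequality is [13, Corollary 2.6.18]. For $p=1$, it follows from the triangle inequality applied to the product density, cf. [2].

Let $u\in\mathcal C'$. Interpolation between $L^4$ and $C^\tau$, and (3.1), give $\|u\|_\infty\lesssim\varepsilon^{4\tau/(4\tau+d)}=o(1/\log n)$. By Taylor's formula and the bound $\|\cdot\|_h\lesssim h^{-\kappa}\|\cdot\|_2$,
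$$\|\eta(w_0+u)-\eta(w_0)\|_h\lesssim\varepsilon+h^{-\kappa}\|u\|_4^2\lesssim\varepsilon(1+h^{\alpha-\kappa})\lesssim\varepsilon.$$
So $\eta\circ(w_0+u)\in\mathcal B_n$ for large $B$, which proves (a).

**Sieves.** By (B.12) and a union bound, $P(\|W\|_\infty>L)\le e^{-cL^pK}$ for large $L$. Next, $\Theta_h(W)=(\varepsilon/K)\sum_\ell a_\ell|\theta_\ell|$, where
$$a_\ell=(\ell/K)^{-\alpha/d-1+1/p}\min\{1,(\ell/K)^{2q/d}\}\le1,\qquad\sum_\ell a_\ell\lesssim K.$$
Hence $\mathrm E\exp(\frac14\sum_\ell a_\ell|\theta_\ell|)\le e^{CK}$, and
$$P(\Theta_h(W)>L\varepsilon)\le e^{(C-L/4)K}.\tag{B.14}$$
This proves (b).

**Other Gaussian priors.** A Gaussian element with RKHS $H^\alpha$ has covariance at most a constant times that of the series in (3.2). By Anderson's inequality, lower bounds on the probabilities of closed symmetric convex sets transfer to it, up to a constant dilation. This covers (B.13) and both sieve bounds. The other steps are unchanged up to constants. ∎

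### B.4 Proof of Theorem 3.6

Take $h=h_n(\beta)$, and write $h_\alpha,\varepsilon_\alpha,K_\alpha$ for the quantities associated with $\alpha$. Choose $\tau<\alpha_0-d/p$, $\kappa\le\alpha_0$ and $2q\ge\alpha_1+d$. The constants in Section B.3 are then uniform over $\alpha\in[\alpha_0,\alpha_1]$, given a bound on $\|w_0\|_{B^\alpha_p}$ in the prior mass step. Since $K_\alpha$ is non-increasing in $\alpha$, the normalising constant of the hyper-prior lies between $(\alpha_1-\beta)e^{-K}$ and $\alpha_1-\alpha_0$.

**Prior mass.** Let $\beta-1/\log n\le\alpha\le\beta$. Then $h_\alpha\le h$ and, by (3.1), $h^\alpha\simeq h^\beta$. Moreover,
$$1\le V_n(h)h_\alpha^{2\alpha+d}\lesssim(h_\alpha/h)^{2\alpha+d}.$$
Hence $h_\alpha\simeq h$, $\varepsilon_\alpha\simeq\varepsilon$ and $K_\alpha\simeq K$. These values of $\alpha$ have hyper-prior mass at least $e^{-O(K)}$. For each of them $\|w_0\|_{B^\alpha_p}\le\|w_0\|_{B^\beta_p}$, so the prior mass bound of Section B.3 applies. The set $w_0+\mathcal C'$ lies in $\{\|w\|_\infty\le B_0\}$, so conditioning only increases its mass. This proves (a).

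**Sieves.** Given $L_2$, the set $\{\alpha:K_\alpha>(L_2+2)K\}$ has hyper-prior mass $O(e^{-(L_2+1)K})$. Every other $\alpha$ satisfies $h_\alpha\gtrsim h$. Condition 3.2 and (3.1) then give
$$\varepsilon_\alpha^2\simeq K_\alpha/V_n(h_\alpha)\lesssim K/V_n(h)\simeq\varepsilon^2.$$
The computation leading to (B.14) applies to $\Theta_h(W_\alpha)$, with $\varepsilon$ replaced by
$$\varepsilon_\alpha(K_\alpha/K)^{\alpha/d-1/p}\lesssim\varepsilon.$$
By (B.12), the conditioning event has probability at least $1/2$, uniformly in $\alpha$. Taking $L\ge B_0$ large enough proves (b), and Theorem B.1 applies. ∎

### B.5 Proofs of Theorems 3.7 and 3.9

We show that, for any networks and any $h\to0$,
$$V_n(h)h^{2\beta+d}\ge1\ \Longrightarrow\ \mathfrak R_n\lesssim h^\beta,\qquad\quad V_n^*(h)h^{2\beta+d}\lesssim1\ \Longrightarrow\ \mathfrak R_n\gtrsim h^\beta.\tag{B.15}$$
Here we take $\tau<\min(\beta,1)$. The first implication follows from (B.1) and Lemma B.2, since $\hat\rho$ is bounded and $e^{-cK}\lesssim h^\beta$.

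For the second, choose $\simeq K$ disjoint balls of radius $h$, with centres $z_k$, inside a fixed cube of $\mathbb R^d$. Let $\varphi\ne0$ be smooth and supported in the unit ball, and let $j\ge\kappa/2$ be an integer. Put
$$\varphi_k=\varphi\big((\cdot-z_k)/h\big),\qquad u_k=\big(h^2(1+\mathcal A)\big)^j\varphi_k.$$
The $u_k$ have disjoint supports. In the variable $y=(z-z_k)/h$, they equal $(-\Delta)^j\varphi+O(h)$ in every $C^r$-norm. In particular, $\|u_k\|_1\simeq h^d$. The inequality $x^{2j-\kappa}\le1+x^{2j}$, applied in each Hermite space, gives
$$\|u_k\|_h^2\le2\|u_k\|_2^2+\|\varphi_k\|_2^2\lesssim h^d.$$

Consider the intensities $\rho_\vartheta=\eta(0)+ch^\beta\sum_k\vartheta_ku_k$, with $\vartheta_k\in\{0,1\}$. As $\Phi$ is a diffeomorphism near the fixed cube, the functions $w_\vartheta=\eta^{-1}\circ\rho_\vartheta$ on $[0,1]^d$ satisfy $\|w_\vartheta\|_{C^r}\lesssim ch^{\beta-r}$ for each integer $r\ge0$. Interpolating between $r=0$ and an integer $r>\beta$ gives $\|w_\vartheta\|_{B^\beta_p}+\|w_\vartheta\|_{C^\tau}\lesssim c$. For small $c$, all the $\rho_\vartheta$ thus lie in the parameter class.

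If two vectors $\vartheta$ differ in one coordinate, Lemma B.3(i) bounds the total variation distance between the corresponding laws by a multiple of $c\,(V_n^*(h)h^{2\beta+d})^{1/2}$. This is at most $1/2$ for small $c$. Assouad's lemma gives $\mathfrak R_n\gtrsim Kh^{\beta+d}=h^\beta$, which proves (B.15).

**Theorem 3.7** follows by taking $h=h_n(\beta)$ and using (3.1).

For **Theorem 3.9**, let
$$h=\max\{n^{-1/(2\beta+d)},\ m_n^{-1/(2\beta+d+D/s)}\},\qquad\bar V=\min\{n,\ m_nh^{D/s}\},$$
so that $\bar Vh^{2\beta+d}=1$. By (A.2) and $m_n\ge n$, every network of at most $m_n$ stations satisfies $V_n(r)\lesssim\min\{n,m_nr^{D/s}\}$ for all $r$. Since $D/s<2\kappa$, this gives $V_n^*(h)\lesssim\bar V$. The lower bound follows from (B.15), uniformly over these networks.

Conversely, a grid of mesh $h^{1/s}$ with at most $m_n$ stations can cover a sub-cube of $\mathcal W_n$ of volume $\simeq\bar V\to\infty$. By Appendix A.2, $\sigma\lesssim h$ at the points of this sub-cube at distance at least one from its boundary. Hence $V_n(Ch)(Ch)^{2\beta+d}\ge1$ for large $C$, and (B.15) gives the upper bound. ∎

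### B.6 Proof of Proposition 3.10

Define $\rho_0$ by $\rho_0(\Phi(z))=1+\varphi(|z|^2)$, where $\varphi\ne0$ is smooth, non-increasing and compactly supported on $[0,\infty)$. For $\xi\sim\gamma$, the map $y\mapsto\mathrm E\varphi((1-y)|\xi|^2)$ is non-decreasing on $[0,1]$ and has positive derivative at zero. Since $\hat G(x)\sim N(0,(1-\sigma(x)^2)I_d)$, (A.5) gives
$$\mathrm E\int_{\mathcal W_n}\rho_0(\hat Z(x))\,dx-n\|\rho_0\|_1\gtrsim\int_{\mathcal W_n}\sigma(x)^2dx\gtrsim n\delta_n^{2s}.\tag{B.16}$$

Because $\mathbb H$ embeds in $L^2(\mathbb R^D)$, the integrals of $\rho_0(Z)$ and $\rho_0(\hat Z)$ over $\mathcal W_n$ are $O(\sqrt n)$-Lipschitz functions of $G$ along $\mathbb H^d$. By the Gaussian Poincaré inequality, both have variance $O(n)$. In particular, the number of events satisfies $\#N^{(n)}=n\|\rho_0\|_1+O_P(\sqrt n)$.

Put $K_0=n^{d/(2\alpha+d)}$ and $\mathcal M(w)=\int_{\mathcal W_n}e^{w(\hat Z(x))}dx$. Constants have finite $B^\alpha_1$-norm, so the shift $w\mapsto w-t$, with $t>0$, changes the prior by a factor of at most $e^{CtK_0}$. It multiplies the plug-in likelihood by $\exp\{(1-e^{-t})\mathcal M(w)-t\,\#N^{(n)}\}$. Consequently,
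$$\int\exp\big\{(1-e^{-t})\mathcal M(w)-t\,\#N^{(n)}\big\}\,d\hat\Pi_n\le e^{CtK_0}.$$
Take $t=n^{-1/2}$ and apply Markov's inequality. Under the joint law of the data and a draw $w$ from $\hat\Pi_n$,
$$\mathcal M(w)\le n\|\rho_0\|_1+O_P(\sqrt n+K_0).$$
By assumption, $\sqrt n+K_0=o(n\delta_n^{2s})$. With (B.16), this shows that
$$\int_{\mathcal W_n}(\rho_0-e^w)(\hat Z(x))\,dx>c\,n\delta_n^{2s}$$
with probability tending to one, for some $c>0$. ∎
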